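# The Price of Waiting in Bandits with Temporally-Partitioned Rewards: How Much Partial Feedback Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with temporally-partitioned rewards, the reward of a pull arrives in pieces over $\tau$ rounds. For $K$ arms with $\alpha$-smooth rewards in $[0,1]$, the regret bounds of Romano et al. [2022] contain an additive term that can be as large as $(K-1)\tau$. We determine how far this term can be reduced. Let
$$H_K=1+\frac13+\dots+\frac1{2K-1},\qquad c_K=\frac12\Big(1-\frac1{H_K}\Big).$$
We give an algorithm whose additive term is $c_K(1+1/\alpha)^2\tau+o(\tau)$, with no loss in the logarithmic term. For $\alpha+1\ge H_K$, we prove a lower bound that matches it up to the factor $1-H_K/(\alpha+1)^2$. For every $K$, the match is exact for infinitely many $\alpha$. Consequently, as $\alpha$ grows, partial feedback divides the worst-case cost of the delay by exactly $(1-1/K)/c_K$. This factor is $4$ for two arms and tends to $2$ for many arms.

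## 1 Introduction

Many sequential decisions must be repeated many times before the outcome of the first one is known. In a stochastic multi-armed bandit (MAB), this wait costs an additive regret proportional to the delay [Joulani et al., 2013]. Romano et al. [2022] introduced the MAB with Temporally-Partitioned Rewards (TP-MAB), in which the learner watches each reward accumulate while it waits. Their $\alpha$-smoothness property makes these observations informative: the reward consists of $\alpha$ independent blocks, and each block carries at most a fraction $1/\alpha$ of the maximum.

Their bounds do not say how much of the waiting cost the partial observations remove. The upper bounds have the same worst-case order $K\tau$ as the bound of a UCB policy that ignores incomplete rewards. The lower bounds are asymptotic in the horizon and do not involve $\tau$. We answer this question, including the leading constant.

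**Motivating applications.** Consider a platform that releases $K$ playlists and measures engagement over several weeks, or a trial whose treatments last for months. One round is one user or patient, so $\tau$ can be far larger than the number of samples needed to compare the arms. Most of the regret is then incurred before any reward is complete. The coefficient of $\tau$ measures what intermediate monitoring is worth in this regime.

**Original Contributions.** First, we construct instances on which every policy pays about $c_K(1+1/\alpha)^2\tau$ (Theorem 1). The arms start out identical and stop paying one at a time.

Second, we show that this construction is asymptotically the worst possible, which is the main difficulty. In general an arm may fall behind and later recover, so the learner can neither discard trailing arms nor treat all arms equally. We solve the underlying allocation game for every $K$ with an explicit index rule (Theorem 2). The analysis rests on a sharp inequality for an entropy built from the digamma function.

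Third, we turn the rule into an anytime bandit algorithm, TP-BAL (Theorem 3). It retains the leading logarithmic term of the TP-UCB-FR algorithm of Romano et al.

**Related Works.** For a fixed delay without partial feedback, Joulani et al. [2013] obtain the additive term $\tau\sum_i\Delta_i$, where the $\Delta_i$ are the gaps. Lancewicki et al. [2021] show that UCB can suffer $\Omega(K\tau)$, that successive elimination achieves $O(\tau)$, and that order $\tau$ times the average gap is necessary. Schlisselberg et al. [2025] attain this last order. These algorithms use only complete rewards, so their worst-case coefficient of $\tau$ is at least $1-1/K$ (Section 2).

Van den Broek et al. [2023] extend TP-MABs to unequal blocks. For equal blocks, their additive term and their lower bound reduce to those of Romano et al. Zhang et al. [2026] bound the benefit of progressive feedback in a Bayesian Gaussian model, and Bar-On and Mansour [2024] study adversarially evolving observations. To our knowledge, no previous work identifies the optimal coefficient of the delay under partial feedback.

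Several ingredients have precedents. Removing options in random order, and responding by balancing loads, are classical in online matching [Karp et al., 1990; Kalyanasundaram and Pruhs, 2000]. Banerjee et al. [2026] prove general minimax properties of such balancing. In those problems an option is either available or unavailable, whereas our arms have real-valued deficits that can be reversed. Our index contains the logarithm of a pull count, as does IMED [Honda and Takemura, 2015]. The last phase of TP-BAL follows the analysis of Auer et al. [2002].

## 2 Problem Formulation

There are $K\ge2$ arms and a known span $\tau\ge2$. Pulling arm $i$ at round $t$ generates a nonnegative vector $(X^i_{t,1},\dots,X^i_{t,\tau})$, drawn independently from a law that depends only on $i$. Its $j$-th entry, the reward at *lag* $j$, is observed at the end of round $t+j-1$, and the learner knows which pull produced it. A pull is *complete* once all its entries have been observed, and *pending* until then.

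Let $\alpha$ divide $\tau$ and put $\phi=\tau/\alpha$.

**Definition 1** ($\alpha$-smoothness [Romano et al., 2022]). The rewards are $\alpha$-smooth if the block sums $Z^i_{t,k}=\sum_{j=(k-1)\phi+1}^{k\phi}X^i_{t,j}$, for $k\in[\alpha]$, are independent and lie in $[0,\overline R^i/\alpha]$.

The learner knows $\alpha$ and the bounds $\overline R^i$, which we normalize so that $\overline R^i\le1$. Let $\mu_i$ be the mean total reward of arm $i$, let $i^*$ be an optimal arm, and let $\Delta_i=\mu_{i^*}-\mu_i$. A policy $\mathfrak U$ that pulls $i_1,i_2,\dots$ has pseudo-regret $\mathcal R_T(\mathfrak U)=\mathbb E\sum_{t\le T}\Delta_{i_t}$.

**Definition 2** (Delay coefficient). Fix $K$ and $\alpha$. The delay coefficient $\gamma(K,\alpha)$ is the infimum of the numbers $\gamma$ for which there are a constant $C$ and policies $\mathfrak U_\tau$ satisfying
$$\mathcal R_T(\mathfrak U_\tau)\le C\sum_{i:\Delta_i>0}\frac{\ln T}{\Delta_i}+\gamma\tau+o(\tau)\qquad(\tau\to\infty),$$
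uniformly over all horizons $T$ and all $\alpha$-smooth instances.

The benchmark is the class of policies that use only complete pulls. Such a policy makes its first $\tau$ decisions blindly. If one uniformly chosen arm has mean $1$ and the others have mean $0$, it loses $(1-1/K)\tau$. This observation is standard [Lancewicki et al., 2021; Han, 2026].

## 3 A Lower Bound under $\alpha$-Smoothness

Against partial feedback, an adversary faces a trade-off. An arm that stops paying early has a large gap but is soon recognized. An arm that stops late attracts more pulls but has a small gap. The best compromise exposes the $n$-th best arm at time $\theta_n(\tau+\phi)$, where
$$\theta_n=\frac1{H_K}\Big(\frac n{2n-1}+\sum_{l=n+1}^K\frac1{2l-1}\Big).$$
All proofs are in the Appendix.

**Theorem 1.** *Suppose $\alpha+1\ge H_K$. For every policy $\mathfrak U$ there is an $\alpha$-smooth instance, with $\overline R^i=1$ and all positive gaps at least $1/\alpha$, such that*
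$$\mathcal R_\tau(\mathfrak U)\ge c_K\,\frac{(\alpha+1)^2-H_K}{\alpha^2}\,\tau .$$
*If every $(\alpha+1)\theta_n$ is an integer, the term $-H_K$ can be omitted.*

The hypothesis is mild: since $H_K\le1+\frac12\ln(2K-1)$, it holds whenever $K\le e^{2\alpha}/2$. The $\theta_n$ are rational, so for each $K$ the integrality condition holds for infinitely many $\alpha$. For $K=2$ it says that $\alpha$ is odd.

**Example 1** (Three playlists). For $K=3$ we have $c_3=4/23$ and $(\theta_1,\theta_2,\theta_3)=(1,13/23,9/23)$. Take playlists of $\alpha=22$ songs, with each song's reward reported at its end. Users enjoy all the songs of one playlist, the first $12$ of another, and the first $8$ of the third. Under some labeling, any given policy loses at least $\frac{23}{121}\tau$. Theorem 3 shows that no family of instances forces a larger coefficient.

## 4 A Matching Algorithm for the TP-MAB Setting

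### 4.1 The Balancing Rule

We first consider a deterministic game with $h$ steps. At step $r$ the learner chooses an arm $j_r$ and then sees a vector $\ell_r\in[0,1]^K$. Each choice is charged the *final* loss $\Lambda_{j_r}$ of the chosen arm, where $\Lambda_i=\sum_{r\le h}\ell_{r,i}$.

Let $\eta=2H_K/h$. Before step $r$, define the rescaled time, counts and losses
$$s=\eta(r-1),\qquad N_i=\eta\,|\{q<r:j_q=i\}|,\qquad L_i=\eta\sum_{q<r}\ell_{q,i}.$$
The rule is
$$j_r\in\arg\min_i\ \{\,sL_i+f(N_i)\,\},\qquad f(N)=\ln N-\frac{N^2}8,\quad f(0)=-\infty. \tag{1}$$

**Theorem 2.** *For every sequence $\ell_1,\dots,\ell_h\in[0,1]^K$, rule (1) satisfies*
$$\sum_{r=1}^h\big(\Lambda_{j_r}-\min_i\Lambda_i\big)\le c_Kh^2+2Kh .$$

The proof assigns a potential to every set $S$ of candidate winners and every distribution on $S$. Choosing an arm outside $S$ may raise that potential. We show that it is then dominated by a potential of $S\cup\{j_r\}$, which the choice leaves unchanged.

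### 4.2 The TP-BAL Algorithm

TP-BAL pulls every arm a few times and feeds the rewards of those pulls to rule (1) as they arrive. It then switches to UCB, while limiting the pending pulls of arms that looked bad.

> **Algorithm 1: TP-BAL**
>
> Set $\xi=(\tau\phi\ln\tau)^{1/3}$, $m=\lceil\xi\rceil$, $\delta=\sqrt{\ln\tau/(\alpha m)}$ and $h=\tau+\phi$.
>
> 1. *Sampling phase.* Pull each arm $m$ times. Let $\hat Z^i_k$ be the average of block $k$ over these pulls of arm $i$, and let $\hat\mu_i=\sum_k\hat Z^i_k$.
> 2. *Balancing phase.* Follow rule (1) for $h$ rounds. Use $\ell_{r,i}=0$ for $r\le\phi$, and $\ell_{r,i}=1-\alpha\hat Z^i_k$ for $k\phi<r\le(k+1)\phi$, $k\in[\alpha]$.
> 3. *UCB phase.* Fix $\mathcal C=\{i:\hat\mu_i\ge\max_j\hat\mu_j-2\delta\}$. At round $t$, suppose arm $i$ has $q_i$ pending pulls and $n_i$ complete pulls, the latter with average reward $\hat R_i$. Call $i$ *eligible* if $i\in\mathcal C$ or $3q_i<n_i$. Pull the eligible arm maximizing $\hat R_i+\overline R^i\sqrt{3\ln t/(2\alpha n_i)}$.

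The average $\hat Z^i_k$ is known by the end of round $Km+k\phi-1$, so it is available when needed.

**Theorem 3.** *On every $\alpha$-smooth instance and for every $T$, the regret of TP-BAL satisfies*
$$\mathcal R_T\le\sum_{i:\Delta_i>0}\frac{8(\overline R^i)^2\ln T}{\alpha\Delta_i}+c_K\Big(1+\frac1\alpha\Big)^2\tau+5K\Big(\frac{\tau^2\ln\tau}\alpha\Big)^{1/3}+22K .$$
*The first sum can be replaced by $\sqrt{8KT\ln T/\alpha}$.*

The first sum is the leading term in the bound of Romano et al. for TP-UCB-FR. Their additive term is $(1+1/\alpha)\tau\sum_{i:\Delta_i>0}\overline R^i$.

**Corollary 1.** *If $\alpha+1\ge H_K$, then*
$$c_K\frac{(\alpha+1)^2-H_K}{\alpha^2}\le\gamma(K,\alpha)\le c_K\frac{(\alpha+1)^2}{\alpha^2},$$
*with equality on the right when every $(\alpha+1)\theta_n$ is an integer. In particular, $\gamma(K,\alpha)\to c_K$ as $\alpha\to\infty$.*

*For policies that use only complete pulls, the coefficient is $1-1/K$. The ratio $(1-1/K)/c_K$ lies in $(2,4]$, equals $4$ at $K=2$, and tends to $2$ as $K\to\infty$.*

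By the last sentence of Theorem 3, the same two bounds hold asymptotically for the minimax regret divided by $\tau$, whenever $T\ge\tau$ and $T\ln T=o(\tau^2)$.

## 5 Numerical Comparison

The table evaluates the coefficients of $\tau$ from the formulas above. It uses $\alpha=20$, which Romano et al. use in their experiments with $K=6$ and $K=10$. The comparison concerns large $\tau$; at $\tau\approx100$, the remainder in Theorem 3 dominates.

| $K$ | TP-UCB-FR additive term | Complete pulls only | $\gamma(K,20)$ | $c_K$ |
|---|---|---|---|---|
| 2 | 1.05 | 0.500 | 0.137–0.138 | 0.125 |
| 3 | 2.10 | 0.667 | 0.191–0.192 | 0.174 |
| 6 | 5.25 | 0.833 | 0.256–0.258 | 0.234 |
| 10 | 9.45 | 0.900 | 0.291–0.293 | 0.266 |

## 6 Conclusion and Future Works

For finely partitioned rewards, the additive term in the known TP-MAB bounds can be reduced from about $(K-1)\tau$ to $c_K\tau$, and no further. The reduction to $(1-1/K)\tau$ needs no partial feedback. The remaining factor, between $2$ and $4$, is what partial feedback contributes in the worst case.

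We have not determined $\gamma(K,\alpha)$ exactly for every finite $\alpha$, nor optimized the remainder in Theorem 3. The corresponding constant for unequal blocks is a natural next question.

## Appendix: Omitted Proofs

Throughout, $H=H_K$.

### A.1 Proof of Theorem 1

**First step: the instances.** Let $h=\tau+\phi$, and let $t_n$ be a multiple of $\phi$ nearest to $\theta_nh$. We have $1=\theta_1>\dots>\theta_K>1/(2H)$, and $h/(2H)\ge\phi/2$ by hypothesis. Hence
$$h=t_1\ge t_2\ge\dots\ge t_K\ge\phi .$$
Set $t_{K+1}=0$.

Assign the ranks $1,\dots,K$ to the arms uniformly at random. The arm of rank $n$ pays $1/\alpha$ at each lag $k\phi<t_n$, and pays nothing at the other lags. These deterministic rewards are $\alpha$-smooth. Rank $n$ has mean $(t_n-\phi)/\tau$ and gap $(h-t_n)/\tau$, which is a multiple of $1/\alpha$.

**Second step: the regret of any policy.** Consider a round $t$ with $t_{n+1}<t\le t_n$. Only lags smaller than $t$ have been observed, and ranks $1,\dots,n$ agree on those lags.

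Condition on the policy's random seed and on which arm holds each rank above $n$. The pull at round $t$ is then determined, while ranks $1,\dots,n$ remain uniformly assigned to the other arms. Ranks above $n$ have gaps at least as large as these. The expected gap at round $t$ is therefore at least $\frac1n\sum_{l\le n}(h-t_l)/\tau$.

This bound is zero for $\tau<t\le h$, so we may sum it over all $t\le h$. Averaging over the ranks,
$$\tau\,\mathbb E\,\mathcal R_\tau\ge\sum_l y_l(h-t_l),\qquad y_l:=\sum_{n\ge l}\frac{t_n-t_{n+1}}n .$$

**Third step: evaluating the bound.** For $v\in\mathbb R^K$, define
$$P_n(v)=nv_n+\sum_{l>n}v_l,\qquad Q(v)=\sum_n\big(n-\tfrac12\big)v_n^2 .$$
Expanding the square gives
$$\sum_nv_nP_n(v)=Q(v)+\tfrac12\Big(\sum_nv_n\Big)^2. \tag{2}$$
We have $P_n(y)=t_n$, and in particular $\sum_ny_n=h$. Thus $\tau\,\mathbb E\,\mathcal R_\tau\ge h^2/2-Q(y)$.

Let $y^*_n=h/((2n-1)H)$ and $e=y-y^*$. Then $P_n(y^*)=\theta_nh$, so $P_1(e)=\sum_ne_n=0$ and $|P_n(e)|\le\phi/2$. Since $(n-\frac12)y^*_n=h/(2H)$ for every $n$, the cross term vanishes:
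$$Q(y)=\frac{h^2}{2H}+Q(e).$$
By (2), $Q(e)=\sum_ne_nP_n(e)$. The Cauchy–Schwarz inequality then yields
$$Q(e)\le\sum_{n=2}^K\frac{P_n(e)^2}{n-1/2}\le\frac{\phi^2}4(2H-2)=c_KH\phi^2 .$$
Hence $\tau\,\mathbb E\,\mathcal R_\tau\ge c_K(h^2-H\phi^2)$, and some assignment of ranks attains at least this average. Under the integrality condition no rounding occurs, so $Q(e)=0$. ∎

*Remark.* If the blocks are required to have full support, replace each block's payment, independently with probability $\epsilon$, by a uniform draw from $[0,1/\alpha]$. The same argument applies, with all gaps multiplied by $1-\epsilon$.

### A.2 Proof of Theorem 2

For real $n\ge1$, let
$$G(n)=\sum_{l\ge0}\Big(\frac1{l+3/2}-\frac1{l+n+1/2}\Big).$$
This equals $\psi(n+\frac12)-\psi(\frac32)$, where $\psi$ is the digamma function. It is increasing and concave, with $G(1)=0$ and $G(n+1)-G(n)=1/(n+\frac12)$. In particular, $G(K)=2H-2$.

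For a probability vector $p$, define
$$\mathcal E(p)=\sum_{i:p_i>0}p_i\,G(1/p_i).$$
By Jensen's inequality, $\mathcal E(p)\le G(K)$ for every distribution on $[K]$. We prove the following lemma in Section A.3.

**Lemma 1.** *Let $p$ be a probability vector on a finite set $S$. Let $a>0$ and $N_i>0$ for $i\in S$. Put $x=\sum_{i\in S}N_i$, $\pi=a/(a+x)$ and $p'=((1-\pi)p,\pi)$. Then*
$$\mathcal E(p')-\mathcal E(p)+\pi\Big(f(a)-\sum_{i\in S}p_if(N_i)\Big)\ge a\Big(2-x-\frac a2\Big).$$

Let $M=2H$. Between steps, $\sum_iN_i=s$ and $0\le L_i\le s\le M$. For a nonempty $S\subseteq[K]$ and a distribution $p$ supported in $S$, put $b=\sum_{i\notin S}N_i$ and
$$\Phi(S,p)=\sum_{i\notin S}N_i\big(L_i-s-\langle p,L\rangle\big)+\frac{b^2}2+2b+\mathcal E(p).$$

**First step: adding the chosen arm.** Suppose rule (1) is about to choose $j\notin S$. We claim that $\Phi(S,p)\le\Phi(S\cup\{j\},p')$ for some $p'$.

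Let $a=N_j$. If $a=0$, take $p'=p$. Otherwise the minimal index is finite, so all counts are positive. Take $x$, $\pi$ and $p'$ as in Lemma 1, with the mass $\pi$ on $j$. Using $s=b+x$ and $a+(b-a)\pi=\pi s$, we obtain
$$\Phi(S\cup\{j\},p')-\Phi(S,p)=\mathcal E(p')-\mathcal E(p)+\pi s\big(\langle p,L\rangle-L_j\big)-a\Big(2-x-\frac a2\Big).$$
Rule (1) gives $s(L_i-L_j)\ge f(a)-f(N_i)$ for every $i$. The difference is therefore nonnegative by Lemma 1.

**Second step: the invariant.** We show by induction over the steps that, for all $S$ and $p$,
$$\Phi(S,p)\le G(K)+(K-|S|)\,\eta(M+2). \tag{3}$$
Initially $\Phi(S,p)=\mathcal E(p)$, so (3) holds.

A step first increases $N_j$ by $\eta$. If $j\in S$, the potential does not change. If $j\notin S$, it increases by
$$\eta\big(L_j-s-\langle p,L\rangle+b+\eta/2+2\big)\le\eta(M+2),$$
because $L_j\le s$ and $b\le s\le M-\eta$. In that case (3) is preserved by the first step and the inductive bound for $S\cup\{j\}$.

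The step then increases $s$ by $\eta$ and each $L_i$ by an amount in $[0,\eta]$. This cannot increase $\Phi$.

**Final step.** At the end, $s=M$. Let $i_0$ minimize $L_i$, and put $R=\sum_iN_i(L_i-L_{i_0})$. For $S=\{i_0\}$,
$$\Phi=R-(M-2)b+b^2/2\ge R-(M-2)^2/2 .$$
Since $G(K)=M-2$, inequality (3) gives $R\le M^2/2-M+K\eta(M+2)$. The quantity in the theorem is $R/\eta^2$. Substituting $\eta=M/h$ and using $M\ge2$ completes the proof. ∎

### A.3 Proof of Lemma 1

We need one property of $G'$. The telescoping comparison in its proof was suggested by a continued fraction of Ramanujan [Berndt, 1989, Chapter 12], but the proof does not rely on that result.

**Lemma 2.** *For real $1\le n<n'$, put $u=n'-n$, $z=(n+n')/2$, $w=nn'$ and $D=(G'(n)-G'(n'))/u$. Then $1-wD-z^2D^2/4$ is nonnegative if $u\ge1$, and nonpositive if $u\le1$.*

*Proof.* Let $\varepsilon=(1-u^2)/4$ and, for $l\ge0$,
$$W_l=(n+l)(n'+l)+\tfrac14,\qquad Y_l=\big(n+l+\tfrac12\big)\big(n'+l+\tfrac12\big).$$
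Write $W=W_0=w+\frac14$. Direct expansion gives
$$2Y_l=W_l+W_{l+1}-1,\qquad W_lW_{l+1}=Y_l^2+\varepsilon,\qquad z^2=W-\varepsilon .$$
From $G'(n)=\sum_l(n+l+\frac12)^{-2}$, we obtain
$$D=\sum_{l\ge0}\frac{W_{l+1}-W_l}{Y_l^2}=\frac1W+\varepsilon J,\qquad J:=\sum_{l\ge0}\frac{W_{l+1}-W_l}{Y_l^2W_lW_{l+1}} .$$
Since $1-w/W-z^2/(4W^2)=\varepsilon/(4W^2)$, it follows that
$$1-wD-\frac{z^2D^2}4=-\varepsilon\left\{J\Big[w+\frac{z^2}4\Big(D+\frac1W\Big)\Big]-\frac1{4W^2}\right\}.$$
It suffices to show that the expression in braces is nonnegative.

We first bound the square bracket. As $W\ge5/4$ and $\varepsilon\le1/4$, we have $z^2/W\ge4/5$. If $u\le1$, then $D\ge1/W$, so $z^2D\ge4/5$. If $u>1$, then $Y_l\le(z+l)(z+l+1)$, and
$$D\ge\sum_{l\ge0}\frac{2z+2l+1}{(z+l)^2(z+l+1)^2}=\frac1{z^2}.$$
In both cases the square bracket is at least $w+2/5=W+\beta$, where $\beta=3/20$.

It remains to prove $J\ge V(W)$, where $V(A)=1/(4A^2(A+\beta))$. By telescoping, it is enough that the $l$-th term of $J$ be at least $V(A)-V(B)$, with $A=W_l$ and $B=W_{l+1}$. After cancelling $B-A$, this reads
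$$4A(A+\beta)\ge\frac{(A+B-1)^2}{4B}\Big(A+B+\frac{A^2}{B+\beta}\Big). \tag{4}$$
Both factors on the right increase with $B$ for $B\ge A$.

Let $v=(n+l)(n'+l)\ge1$, so that $A=v+\frac14$. The inequality $(n+l-1)(n'+l-1)\ge0$ gives $B\le2v+\frac94$. It therefore suffices to check (4) at $B=2v+\frac94$. There, the left side minus the right side, multiplied by $6400\,B(B+\beta)$, equals
$$1600v^4+20960v^3+7852v^2-19356v-8001 .$$
This is positive for $v\ge1$, because $1600+20960+7852>19356+8001$. ∎

We now prove Lemma 1. Put $k=1/\pi>1$, so that $x=(k-1)a$. Define
$$k'=\frac k{k-1},\qquad a_0=\frac1{k-1/2},\qquad g(a)=f(a)-2ka+k\big(k-\tfrac12\big)a^2 .$$
Write $n_i=1/p_i$, and let sums range over the $i$ with $p_i>0$. Multiplied by $k$, the lemma states that
$$\Xi:=G(k)+g(a)+\sum_ip_i\big[(k-1)G(k'n_i)-kG(n_i)-f(N_i)\big]\ge0 .$$

**First step: scaling.** Multiply $a$ and all the $N_i$ by $\lambda>0$. This leaves $k$ unchanged, and the terms $\ln\lambda$ cancel. The part of $\Xi$ that depends on $\lambda$ is
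$$-2ka\lambda+\Big(k\big(k-\tfrac12\big)a^2-\frac{a^2}8+\frac18\sum_ip_iN_i^2\Big)\lambda^2 .$$
The coefficient of $\lambda^2$ is positive, so we may assume that $\lambda=1$ is the minimizer. The coefficient then equals $ka$. Since $\sum_ip_iN_i^2\le(k-1)^2a^2$, we get $ka\le\frac98k(k-\frac12)a^2$. Thus
$$a\in I:=[8a_0/9,\infty).$$
The function $g$ is convex on $I$, because there
$$g''\ge2k\big(k-\tfrac12\big)-\tfrac{81}{64}\big(k-\tfrac12\big)^2-\tfrac14>0 .$$

**Second step: a Lagrange multiplier.** For $y>0$, let $\omega(y)=\min_{N>0}(yN-f(N))$. The minimizer $\nu(y)$ solves $f'(N)=1/N-N/4=y$, and $\omega'=\nu$. The function $\nu$ is decreasing, so $y\nu(y)=1-\nu(y)^2/4$ is increasing.

For $\rho>0$, define
$$F_\rho(n)=(k-1)G(k'n)-kG(n)+\omega(\rho n).$$
We have $-f(N_i)\ge\omega(\rho n_i)-\rho n_iN_i$ and $\sum_ip_in_iN_i\le x$. Therefore
$$\Xi\ge G(k)+\inf_{n\ge1}F_\rho(n)+\inf_{a\in I}\big[g(a)-\rho(k-1)a\big]. \tag{5}$$

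Let $\rho_0=ka_0$, and use the notation of Lemma 2 with $n'=k'n$. Then $u=n/(k-1)$, $z=(k-\frac12)u$ and $\rho_0n=w/z$. Hence
$$F_{\rho_0}'(n)=\rho_0\nu(\rho_0n)-kuD=\rho_0\big[\nu(w/z)-zD\big].$$
Since $f'$ is decreasing, this has the sign of
$$f'(zD)-\frac wz=\frac{1-wD-z^2D^2/4}{zD}.$$
By Lemma 2, on $[1,\infty)$ the function $F_{\rho_0}$ is nonincreasing for $n\le k-1$ and nondecreasing for $n\ge k-1$. Also, $F_\rho'(n)$ increases with $\rho$, because $\rho\nu(\rho n)$ does.

**Third step: $k\ge2$.** Take $\rho=\rho_0$ in (5), and note that $\rho_0(k-1)=f'(a_0)=g'(a_0)$. The first infimum is attained at $n=k-1$ and equals
$$(k-1)G(k)-kG(k-1)+a_0f'(a_0)-f(a_0).$$
By convexity, the second is attained at $a_0$ and equals $f(a_0)-ka_0-a_0f'(a_0)$. Thus
$$\Xi\ge k\big(G(k)-G(k-1)-a_0\big)=0 .$$

**Final step: $1<k<2$.** For any $k>1$,
$$g(a)-f((k-1)a)=-\ln(k-1)-2ka+\tfrac18k(9k-6)a^2 ,$$
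which is minimized at $a_1=8/(9k-6)$. Let $x_1=(k-1)a_1$. When $S$ is a singleton and $(a,x)=(a_1,x_1)$, we have $\Xi=k\Theta(k)$, where
$$\Theta(k)=\frac{G(k)}k+\frac{G(k')}{k'}-\frac{\ln(k-1)}k-\frac8{9k-6}.$$
By the third step, $\Theta\ge0$ on $[2,\infty)$.

Now let $1<k<2$ and take $\rho=f'(x_1)$. Since $x_1\le2/3$,
$$\rho\ge\frac1{x_1}-\frac16=1+\frac3{8(k-1)}-\frac1{24}\ge1+\frac1{3(k-1)}\ge1+\frac1{2k-1}=\rho_0 .$$
As $k-1<1$, the function $F_\rho$ is nondecreasing on $[1,\infty)$. The first infimum in (5) is therefore $(k-1)G(k')+\rho x_1-f(x_1)$. The second is attained at $a_1$, because $a_1\in I$ and $g'(a_1)=\rho(k-1)$. Together these give $\Xi\ge k\Theta(k)$.

Write $k=2/(1+d)$ with $0<d<1$, so that $k'=2/(1-d)>2$. The terms in $G$ are symmetric in $k$ and $k'$, so
$$\Theta(k)-\Theta(k')=\ln\frac{1+d}{1-d}-\frac{8d}{4-d^2}=2\sum_{l\ge0}\Big(\frac1{2l+1}-\frac1{4^l}\Big)d^{2l+1}\ge0 .$$
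Hence $\Xi\ge k\Theta(k')\ge0$. ∎

### A.4 Proof of Theorem 3

Call arm $i$ *accurate* if $|\hat\mu_i-\mu_i|\le\delta$. Hoeffding's inequality, applied to $\alpha m$ independent blocks, shows that an arm is inaccurate with probability at most $2e^{-2\alpha m\delta^2}=2/\tau^2$. We bound the first two phases in full, which also covers horizons that end during them.

**Sampling phase.** Its regret is at most $Km\le K\xi+K$.

**Balancing phase.** The losses lie in $[0,1]$, and $\Lambda_i=\tau(1-\hat\mu_i)$. If all arms are accurate, then $\Delta_i\le(\Lambda_i-\min_j\Lambda_j)/\tau+2\delta$. By Theorem 2, together with $h\le2\tau$ and $\tau\delta\le\xi$, the regret is then at most
$$c_Kh^2/\tau+4K+4\xi .$$
The complementary event contributes at most $h\cdot2K/\tau^2\le2K$.

**UCB phase.** We split its rounds into three classes.

*(a) Rounds in which $i^*$ is ineligible.* These require $i^*\notin\mathcal C$, so some arm is inaccurate. In such a round $3q_{i^*}\ge n_{i^*}\ge1$ and $q_{i^*}<\tau$. Hence $i^*$ has been pulled fewer than $4\tau$ times, and one of those pulls is pending. Each pull is pending for fewer than $\tau$ rounds, so there are at most $4\tau^2$ such rounds. Their expected regret is at most $4\tau^2\cdot2K/\tau^2=8K$.

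*(b) Rounds in which a confidence bound fails.* Here a suboptimal arm $i$ is pulled, and either the index of $i^*$ is below $\mu_{i^*}$, or $\hat R_i-\mu_i$ exceeds the confidence radius of $i$. The complete pulls of an arm are its earliest ones. Hoeffding's inequality and a union bound over their number give probability at most $2t\cdot t^{-3}$ for each $i$ and $t$. The total contribution is at most $4K$.

*(c) The remaining rounds.* If a suboptimal arm $i$ is pulled in such a round, then $\Delta_i$ is at most twice its radius, so
$$n_i\le\lambda_i:=\frac{6(\overline R^i)^2\ln T}{\alpha\Delta_i^2}.$$
Let $U_i$ count these pulls up to round $T$. At the last of them, $U_i\le n_i+q_i+1$. We always have $q_i<\tau$, and eligibility gives $q_i<n_i/3$ if $i\notin\mathcal C$. Thus
$$U_i\le\tfrac43\lambda_i+1+\tau\,\mathbf 1\{i\in\mathcal C\}.$$
If $i\in\mathcal C$ and both $i$ and $i^*$ are accurate, then $\Delta_i\le4\delta$. Hence $\tau\Delta_i\,\mathbb P(i\in\mathcal C)\le4\xi+4/\tau$. The expected regret of class (c) is at most
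$$\mathbb E\sum_{i:\Delta_i>0}\Delta_i\min\{U_i,\tfrac43\lambda_i\}+4(K-1)\xi+3K .$$

The remaining sum is at most $\sum_i8(\overline R^i)^2\ln T/(\alpha\Delta_i)$. Bounding each minimum by the geometric mean, it is also at most $\sum_i\sqrt{8U_i\ln T/\alpha}\le\sqrt{8KT\ln T/\alpha}$. All the other contributions add up to $c_Kh^2/\tau+5K\xi+22K$, as claimed. ∎

### A.5 Proof of Corollary 1

Theorem 3 gives the upper bound. For the lower bound, take $T=\tau$ on the instances of Theorem 1. There the logarithmic term of Definition 2 is at most $CK\alpha\ln\tau=o(\tau)$.

For policies restricted to complete pulls, Section 2 gives the lower bound $1-1/K$. To attain it, replace the balancing phase of TP-BAL by $\tau$ uniformly random pulls. These cost at most $(1-1/K)\tau$, and the rest of Section A.4 is unchanged.

Finally,
$$\frac{1-1/K}{c_K}=\frac{2(1-1/K)}{1-1/H_K}.$$
This exceeds $2$ because $H_K<K$, and it tends to $2$ because $H_K\to\infty$. It is at most $4$ if and only if $H_K\ge2K/(K+1)$. That inequality is an equality at $K=2$, and it follows for larger $K$ by induction from $1/(2K-1)\ge2/(K(K+1))$. ∎
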